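# The Exact Time-lag of Derivatives of Every Order in Nonlinear Fixed Point Iterations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Griewank and Kressner showed, for linearized recurrences with simple dominant eigenvalues, that the errors of first and second derivatives generically exceed the error of a fixed point iteration by factors $k$ and $k^2$. They expected the factor $k^d$ for order $d$.

We determine the lag of tangents and adjoints of every order, with no assumption on the Jordan structure. The iteration may be nonlinear. It is assumed to be finite-dimensional and sufficiently smooth, with spectral radius $0<\rho<1$ at the fixed point. For almost every starting point near the fixed point, the combined error of the derivatives up to order $d$ lies eventually between two positive multiples of $k^{e_d}\rho^k$, for an explicit integer $e_d$. For $C^\infty$ iterations, $e_d-\sigma d$ is eventually periodic, where $1/\sigma$ is the exponent with which the dominant eigenvalues move when the design is varied. Every positive rational slope $\sigma$ occurs. Under explicit nondegeneracy conditions the lag is $k^{md}$, where $m$ is the size of the largest dominant Jordan block. The case $m=1$ proves the expected law.

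**KEYWORDS:** fixed point iteration, higher derivatives, adjoint, time-lag, Jordan block, Newton polygon

## 1. Introduction and Assumptions

In piggy-back optimization [5], a state $y\in Y\equiv\mathbb R^n$ is computed iteratively for a given design $u\in U$. The adjoint of an objective $f(y,u)$ is updated alongside it:

$$
y_{k+1}=G(y_k,u),\qquad \bar y_{k+1}=\bar G(y_k,\bar y_k,u)\equiv G_y(y_k,u)^T\bar y_k+f_y(y_k,u)^T. \tag{1}
$$

Differentiating (1) with respect to $u$ yields iterations for derivatives of any order. We ask how far their errors trail that of $y_k$.

Throughout, $U$ is Euclidean, $y_*=G(y_*,u)$, and the spectral radius $\rho$ of $A\equiv G_y(y_*,u)$ satisfies

$$0<\rho<1 .$$

Global contractivity is not required. The open set of all $y_0$ with $y_k\to y_*$ is the basin $\mathcal B$. The eigenvalues of modulus $\rho$ are called *dominant* and form the set $\Lambda$. Among them, $m$ is the size of the largest Jordan block and $r$ is the largest algebraic multiplicity.

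Fix a direction $\dot u$ and put $u(t)=u+t\dot u$. For small $t$ the system (1) has a fixed point $(y_*(t),\bar y_*(t))$ near the one for $t=0$. With $N\equiv\bar y^TG+f$, its Jacobian there is

$$
J(t)=\begin{bmatrix}A(t)&0\\ B(t)&A(t)^T\end{bmatrix},\qquad A(t)\equiv G_y,\quad B(t)\equiv N_{yy}.
$$

We abbreviate $B\equiv B(0)$ and $P\equiv A'(0)$.

Let $y_k^{(i)}$ and $\bar y_k^{(i)}$ be the $i$-th derivatives of the iterates with respect to $t$ at $t=0$. The initial derivatives are arbitrary. The errors are $\Delta y_k^{(i)}\equiv y_k^{(i)}-y_*^{(i)}$ and $\Delta\bar y_k^{(i)}\equiv\bar y_k^{(i)}-\bar y_*^{(i)}$. Thus $\bar y_k^{(d-1)}$ is the adjoint of order $d$.

Statements about $y_k^{(d)}$ assume $G\in C^{d+1,1}$, which means that the derivatives of order $d+1$ are locally Lipschitz. Statements about $\bar y_k^{(d)}$ assume $G,f\in C^{d+2,1}$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. Constants may depend on $d$ and on the initial values.

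Convergence of the derivative iterates goes back to [2, 4, 5]. The time-lag was identified by Griewank and Ponomarenko [7] and analyzed by Griewank and Kressner [6], which is the closest earlier work. There the lags $k$ and $k^2$ are derived for the linearized recurrences when all dominant eigenvalues are simple and nondegenerate. The passage to nonlinear iterations rests on a genericity assertion for first order and is left open for second order. The law $k^d$ is stated as an expectation.

Later work bounds the error of first derivatives from above, typically by $O(k\varrho^k)$ with a contraction constant $\varrho\ge\rho$; see [1, 3] and, most recently, [11]. For quadratic objectives whose Hessian commutes with its derivative, Scieur et al. [15] obtain worst-case bounds with the factor $k$ for gradient descent and $k^2$ for the Chebyshev method. We know of no earlier result that gives the exact order for general nonlinear iterations, or for derivatives beyond the second.

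Section 2 reduces the nonlinear problem to a linear one with an exponentially smaller remainder. Section 3 determines the lag exponents for almost every starting point near the fixed point and, for $C^\infty$ data, their growth with $d$. Under either of two mild conditions the conclusions extend to almost all of the basin. Section 4 computes the leading terms and gives necessary and sufficient conditions for the lag $k^{md}$. Section 5 contains examples, and the linear algebra is collected in Appendix A.

## 2. Piggy-Back Convergence of Taylor Coefficients

Our first lemma is a form of Koenigs' linearization. It is known for diffeomorphisms; see Kvalheim and Revzen [9, Theorem 1]. We include a proof because our maps need not be invertible.

**Lemma 2.1** *Let $\Psi\in C^{1,1}$ map a Euclidean space into itself. Suppose it has a fixed point $z_*$ whose Jacobian $T$ has spectral radius $\rho\in(0,1)$. Let $\Pi$ be the spectral projector for the dominant eigenvalues of $T$, and let $\mathcal X$ be its real range. There are $\theta<\rho$ and a $C^1$ map $W$ from the basin of $z_*$ into $\mathcal X$ such that every orbit in the basin satisfies*

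$$z_k-z_*=T^kW(z_0)+O(\theta^k). \tag{2}$$

*No other vector of $\mathcal X$ can replace $W(z_0)$, even with a larger $\theta<\rho$. Moreover $W\circ\Psi=TW$ and $W'(z_*)=\Pi$. If $\Psi$ is real analytic, so is $W$.*

**Proof.** Choose $\kappa>\rho$ with $\kappa^2<\rho$. Choose $\theta\in(\kappa^2,\rho)$ larger than the moduli of all nondominant eigenvalues. In a suitable norm, $\|\Psi'\|\le\kappa$ on a ball $V$ about $z_*$. For $z_0\in V$ put $\Delta z_j=z_j-z_*$ and $g_j=\Delta z_{j+1}-T\Delta z_j$. Both $\Delta z_j$ and $\partial z_j/\partial z_0$ are $O(\kappa^j)$. Hence

$$
g_j=O(\kappa^{2j}),\qquad \frac{\partial g_j}{\partial z_0}=(\Psi'(z_j)-T)\frac{\partial z_j}{\partial z_0}=O(\kappa^{2j})
$$

uniformly on $V$. Let $S$ be the inverse of $T$ on $\mathcal X$, which has spectral radius $1/\rho$. The series

$$W(z_0)\equiv\Pi\Delta z_0+\sum_{j\ge0}S^{j+1}\Pi g_j$$

converges uniformly together with its derivative, and $W'(z_*)=\Pi$. Variation of constants gives

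$$
\Delta z_k-T^kW(z_0)=T^k(I-\Pi)\Delta z_0+\sum_{j<k}T^{k-1-j}(I-\Pi)g_j-\sum_{j\ge k}S^{j+1-k}\Pi g_j .
$$

Each of the three terms is $O(\theta^k)$.

For $w\in\mathcal X$ we have $\|T^kw\|\ge\|w\|/\|S^k\|$. This proves uniqueness, and uniqueness implies $W\circ\Psi=TW$. The formula $W=S^kW\circ\Psi^k$ then extends $W$ to the basin. If $\Psi$ is analytic, the same estimates hold on a complex ball, so $W$ is analytic. □

Call $\Psi$ *regular* if one of the following holds:

- $\det\Psi'\neq0$ almost everywhere in the basin;
- $\Psi$ is real analytic and the basin is connected.

For instance, every analytic global contraction is regular. The *starting region* of $\Psi$ is the whole basin if $\Psi$ is regular. Otherwise it is a ball about $z_*$ on which $W'$ maps onto $\mathcal X$.

**Lemma 2.2** *Let $L\ne0$ be a complex matrix with $LT=\lambda L$ for a dominant eigenvalue $\lambda$. Then $LW(z_0)\neq0$ for almost every $z_0$ in the starting region.*

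**Proof.** Since $L\Pi=L$, the matrix $L$ does not vanish on $\mathcal X$. On a ball $V$ where $W'$ is onto, the derivative of $LW$ is therefore nonzero. So the zero set of $LW$ in $V$ lies locally in a $C^1$ hypersurface and is null.

Because $LW\circ\Psi=\lambda LW$, the full zero set is the union of the preimages of this null set under the maps $\Psi^k$. If $\det\Psi'\ne0$ almost everywhere, then $\Psi$ is a local diffeomorphism outside a relatively closed null set, so these preimages are null. In the analytic case, $LW$ is a nonzero analytic function on a connected open set, and its zero set is null as well. □

We treat two iterations $z_{k+1}=\Phi(z_k,t)$ at once.

- The *direct* iteration has $z=y$, $\Phi=G$ and the Jacobian $K(t)=A(t)$.
- The *piggy-back* iteration has $z=(y,\bar y)$, $\Phi=(G,\bar G)$ and $K(t)=J(t)$.

In both cases $\Phi\in C^{d+1,1}$. Their starting regions at $t=0$ are denoted by $\Omega$ and $\bar\Omega$. They do not depend on $d$, and we choose them so that $\bar\Omega\subset\Omega\times Y$.

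We collect the derivatives in the polynomial $\mathbf z_k(t)=\sum_{i\le d}z_k^{(i)}t^i/i!$ and identify polynomials with their coefficient vectors. If $K_i$ are the Taylor coefficients of $K(t)$, then multiplication by $K(t)$ modulo $t^{d+1}$ has the matrix

$$
T_d\equiv\begin{bmatrix}K_0&&&\\K_1&K_0&&\\ \vdots&\ddots&\ddots&\\K_d&\cdots&K_1&K_0\end{bmatrix}. \tag{3}
$$

Its eigenvalues are those of $A$. For the piggy-back iteration, $T_1$ is the extended Jacobian of [6].

**Lemma 2.3** *Let $y_0\in\mathcal B$, and let all other initial values be arbitrary. There are $\theta<\rho$ and a vector $\mathbf w=(w_0,\dots,w_d)$ in the dominant invariant subspace of $T_d$ such that*

$$\mathbf z_k-\mathbf z_*=T_d^k\mathbf w+O(\theta^k). \tag{4}$$

*Here $w_0=W(z_0)$, where $W$ belongs to the undifferentiated map $\Phi(\cdot,0)$. For the piggy-back iteration, the $y$-component of $w_0$ is the vector $W(y_0)$ of the direct iteration.*

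**Proof.** We have $\mathbf z_{k+1}=\Psi(\mathbf z_k)$, where $\Psi(\mathbf z)$ is the Taylor polynomial of degree $d$ of $\Phi(\mathbf z(t),t)$. By the chain rule, $\Psi$ is polynomial in $z^{(1)},\dots,z^{(d)}$. Its coefficients are partial derivatives of $\Phi$ of order at most $d$, evaluated at $(z^{(0)},0)$. Hence $\Psi\in C^{1,1}$.

The Taylor polynomial $\mathbf z_*$ of $z_*(t)$ is a fixed point of $\Psi$. Interchanging the order of differentiation gives $\Psi'(\mathbf z_*)\mathbf h=K(t)\mathbf h(t)$ modulo $t^{d+1}$. That is, $\Psi'(\mathbf z_*)=T_d$.

For $i\ge1$ the update of $z^{(i)}$ is affine in $z^{(i)}$, with matrix $\Phi_z(z_k,0)$. If the lower derivatives converge, then

$$\Delta z_{k+1}^{(i)}=\Phi_z(z_k,0)\Delta z_k^{(i)}+o(1).$$

These matrices are eventually uniform contractions in a fixed norm, so $\Delta z_k^{(i)}\to0$. The same argument shows that $\bar y_k\to\bar y_*$. By induction $\mathbf z_k\to\mathbf z_*$, and Lemma 2.1 yields (4).

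The projection onto the first block intertwines $T_d$ with $K_0$. The projection onto the $y$-component intertwines $J(0)$ with $A$. Both therefore map dominant subspaces into dominant subspaces, and the last two assertions follow from the uniqueness in Lemma 2.1. □

## 3. Relative Convergence Speed of Derivatives

Let $e_d+1$ be the size of the largest dominant Jordan block of $T_d$ for the direct iteration. Define $\bar e_d$ in the same way for the piggy-back iteration. In particular $e_0=m-1$. The combined errors are

$$
\varepsilon_{k,d}\equiv\sum_{i=0}^d\|\Delta y_k^{(i)}\|,\qquad \bar\varepsilon_{k,d}\equiv\varepsilon_{k,d}+\sum_{i=0}^d\|\Delta\bar y_k^{(i)}\| .
$$

**Theorem 3.1** *For every $y_0\in\mathcal B$ we have $\varepsilon_{k,d}=O(k^{e_d}\rho^k)$ and $\bar\varepsilon_{k,d}=O(k^{\bar e_d}\rho^k)$. For almost every $y_0\in\Omega$,*

$$\|\Delta y_k\|\asymp k^{m-1}\rho^k\qquad\text{and}\qquad \frac{\varepsilon_{k,d}}{\|\Delta y_k\|}\asymp k^{e_d-m+1}.$$

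*For almost every $(y_0,\bar y_0)\in\bar\Omega$,*

$$\frac{\bar\varepsilon_{k,d}}{\|\Delta y_k\|}\asymp k^{\bar e_d-m+1}.$$

*The exceptional null sets do not depend on the initial values of the derivatives.*

**Proof.** The upper bounds follow from (4) and Lemma A.1. That lemma also provides a matrix $L\ne0$ with $LK_0=\lambda L$ and $\lambda\in\Lambda$, such that the upper bound is attained whenever $Lw_0\neq0$. By Lemma 2.3, $w_0=W(z_0)$ does not depend on the initial derivatives. By Lemma 2.2, $LW(z_0)\ne0$ almost everywhere in the starting region. The direct iteration with $d=0$ gives the order of $\|\Delta y_k\|$, and division gives the ratios. □

If $e_d>e_{d-1}$, the lower derivatives are negligible, so $\|\Delta y_k^{(d)}\|$ alone has the order of $\varepsilon_{k,d}$. Likewise $\|\Delta\bar y_k^{(d)}\|$ has the order of $\bar\varepsilon_{k,d}$ if $\bar e_d>\max(e_d,\bar e_{d-1})$, where $\bar e_{-1}\equiv-1$.

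The growth of the exponents with $d$ is governed by a single number. Suppose $G\in C^\infty$. Consider the eigenvalues of $A(t)$ that tend to $\Lambda$ as $t\to0$, and let $\delta(t)$ be their largest distance from $\Lambda$. By Lemma A.2 there are two possibilities. Either

$$\delta(t)\asymp|t|^{1/\sigma}\qquad(t\to0)$$

for a rational number $\sigma>0$, or $\delta$ vanishes faster than every power of $t$. In the second case we put $\sigma=0$.

**Theorem 3.2** *Let $G\in C^\infty$. Then for all $d\ge0$*

$$
\lceil\sigma(d+1)\rceil-1\;\le\; e_d\;\le\;\min\{\lfloor\sigma d\rfloor+r-1,\;\; m(d+1)-1\}, \tag{5}
$$

*and the sequence $e_d-\sigma d$ is eventually periodic. If also $f\in C^\infty$, then*

$$
e_d\;\le\;\bar e_d\;\le\;\min\{\lfloor\sigma d\rfloor+2r-1,\;\; m(d+2)-1\},
$$

*and $\bar e_d-\sigma d$ is eventually periodic.*

**Proof.** In the notation of Appendix A, $e_d=\max_{\lambda\in\Lambda}e_{d,\lambda}$ and $\sigma=\max_{\lambda\in\Lambda}\sigma_\lambda$. So the bounds involving $\sigma$ follow from Lemma A.2. For large $d$ the first maximum is attained among the eigenvalues with $\sigma_\lambda=\sigma$. A maximum of finitely many eventually periodic sequences is eventually periodic, which proves the claim on $e_d-\sigma d$.

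The matrix $J(t)$ has the eigenvalues of $A(t)$ with doubled multiplicities. The same argument therefore applies to $\bar e_d$, with the same $\sigma$ and with $2r$ in place of $r$.

Finally, the size of the largest Jordan block at $\lambda$ equals the order of the pole of the resolvent at $\lambda$. Lemma A.3 thus gives the bounds involving $m$. It also gives $e_d\le\bar e_d$, since the resolvent of $A(t)$ is a block of that of $J(t)$. □

For smooth data and almost every start, the lag of the derivatives up to order $d$ is thus $k^{\sigma d+O(1)}$, with or without adjoints. By (5) we have $\sigma\le m$, and $\sigma=m$ forces $e_d-m+1=md$ for every $d$. The law $\varepsilon_{k,d}\asymp k^d\|\Delta y_k\|$ can hold for all $d$ only if $\sigma=1$. When the dominant eigenvalues are semisimple, this condition is also sufficient.

## 4. Leading Terms of Higher Order Tangents and Adjoints

We return to finite smoothness and consider individual derivatives. For $\lambda\in\Lambda$ let $\Pi_\lambda$ be the spectral projector of $A$, and define

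$$
E_\lambda\equiv(A-\lambda I)^{m-1}\Pi_\lambda,\qquad F_{\lambda,d}\equiv(E_\lambda P)^dE_\lambda,\qquad \bar F_{\lambda,d}\equiv\sum_{i+j=d}F_{\lambda,i}^T\,B\,F_{\lambda,j}.
$$

Transposes are taken without complex conjugation. The matrix $E_\lambda$ is nonzero exactly when $\lambda$ has a Jordan block of size $m$. The product $E_\lambda P$ is familiar from Lidskii's perturbation theory [12].

**Theorem 4.1** *Put $a=m(d+1)-1$ and $\bar a=a+m$. Let $y_0\in\mathcal B$ and $w=W(y_0)$, and let all other initial values, including $\bar y_0$, be arbitrary. Then*

$$
\Delta y_k^{(d)}=d!\binom ka\sum_{\lambda\in\Lambda}\lambda^{k-a}F_{\lambda,d}\,w+O(k^{a-1}\rho^k), \tag{6}
$$

$$
\Delta\bar y_k^{(d)}=d!\binom k{\bar a}\sum_{\lambda\in\Lambda}\lambda^{k-\bar a}\bar F_{\lambda,d}\,w+O(k^{\bar a-1}\rho^k). \tag{7}
$$

*Consequently, the following holds for almost every $y_0\in\Omega$.*

1. *If some $F_{\lambda,d}\neq0$, then $\|\Delta y_k^{(d)}\|/\|\Delta y_k\|\asymp k^{md}$. Otherwise this ratio is $O(k^{md-1})$.*
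2. *If some $\bar F_{\lambda,d}\ne0$, then $\|\Delta\bar y_k^{(d)}\|/\|\Delta y_k\|\asymp k^{m(d+1)}$. Otherwise this ratio is $O(k^{m(d+1)-1})$.*

**Proof.** Up to $O(\theta^k)$, the error in (4) is the sum of the residues of $\zeta^k(\zeta I-T_d)^{-1}\mathbf w$ at the points of $\Lambda$. We use the notation of Lemma A.3.

For the direct iteration, the last block of $(\zeta I-T_d)^{-1}\mathbf w$ is $\sum_iR_i(\zeta)w_{d-i}$, with $w_0=w$. Its pole at $\lambda$ has order at most $a+1$, and the coefficient of $(\zeta-\lambda)^{-a-1}$ is $F_{\lambda,d}w$. The residue of $\zeta^k(\zeta-\lambda)^{-j-1}$ is $\binom kj\lambda^{k-j}$. This proves (6).

For the piggy-back iteration, write the blocks of $\mathbf w$ as $(w_i,\bar w_i)$, again with $w_0=w$. The adjoint part of the last block is $\sum_i(Q_iw_{d-i}+R_i^T\bar w_{d-i})$. Its pole has order at most $\bar a+1$. Only $Q_dw$ contributes to the highest coefficient, which is $\bar F_{\lambda,d}w$. This proves (7).

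The matrix $F_{\lambda,d}$ begins with the factor $E_\lambda$, and $\bar F_{\lambda,d}$ begins with $E_\lambda^T$. Multiplying (6) by $\Pi_\lambda$, or (7) by $\Pi_\lambda^T$, therefore isolates one term of the sum. So the sum is of exact order $\rho^k$ as soon as one of its terms is nonzero.

Both matrices end with the factor $E_\lambda$, and $E_\lambda A=\lambda E_\lambda$. If either is nonzero, Lemma 2.2 shows that it does not annihilate $W(y_0)$ for almost every $y_0\in\Omega$. It remains to divide by $\|\Delta y_k\|\asymp k^{m-1}\rho^k$. □

**Corollary 4.2** *Let $d\ge1$. Suppose some $\lambda\in\Lambda$ has exactly one Jordan block of size $m$, so that $E_\lambda=x\ell^T$ with right and left eigenvectors $x$ and $\ell$. Put $\mu=\ell^TPx$ and $\eta=x^TBx$. Then for almost every $y_0\in\Omega$*

$$
\|\Delta y_k^{(d)}\|\asymp k^{md}\|\Delta y_k\|\quad\text{if }\mu\ne0,\qquad\quad
\|\Delta\bar y_k^{(d-1)}\|\asymp k^{md}\|\Delta y_k\|\quad\text{if }\mu^{d-1}\eta\ne0,
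$$

*where $\mu^0\equiv1$. If no other dominant eigenvalue has a block of size $m$, then for almost every $y_0\in\Omega$*

$$
\frac{\|\Delta y_k^{(d)}\|}{k^{md}\|\Delta y_k\|}\to c\,|\mu|^d,\qquad
\frac{\|\Delta\bar y_k^{(d-1)}\|}{k^{md}\|\Delta y_k\|}\to c\,|\mu|^{d-1}|\eta|\frac{\|\ell\|}{\|x\|},\qquad
c\equiv\frac{d!\,(m-1)!}{(md+m-1)!\,\rho^{md}} .
$$

**Proof.** Here $F_{\lambda,d}=\mu^dx\ell^T$ and $\bar F_{\lambda,d-1}=d\,\mu^{d-1}\eta\,\ell\ell^T$, so Theorem 4.1 gives the first assertion. In the second case the sums in (6) and (7) have a single term. Divide by (6) with $d=0$. □

For $m=1$ this is the law $k^d$ anticipated in [6], now for nonlinear iterations and all orders. In that case $\mu$ is the derivative of the eigenvalue with respect to $t$. One nondegenerate dominant eigenvalue suffices. No condition is needed on $B'(0)$, which is the matrix $H$ of [6, Lemma A.2].

## 5. Examples

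All examples are exact calculations. We use the matrices $M_j$ and their orders $v_j$ from Appendix A.

**Every rational slope occurs.** For positive integers $p,q$, let $C(u)$ be the $p\times p$ cyclic shift matrix with its corner entry replaced by $(\sin u)^q$. Then

$$G(y,u)=\tfrac12y+\tfrac14C(u)y$$

is a global contraction in the Euclidean norm. Take $u=0$ and $\dot u=1$, so that $\Lambda=\{1/2\}$ and $m=r=p$. Since $C(t)^p=(\sin t)^qI$ and $C(0)^j\neq0$ for $j<p$, we have $v_j=q\lfloor j/p\rfloor$. Hence

$$\sigma=p/q,\qquad e_d=p\lfloor d/q\rfloor+p-1,$$

and the lag is $k^{p\lfloor d/q\rfloor}$. The lower bound in (5) is attained when $q$ divides $d+1$. The upper bound $\lfloor\sigma d\rfloor+r-1$ is attained when $q$ divides $d$.

**The optimally tuned heavy ball method.** For $\varphi\in C^\infty$ consider

$$x_{k+1}=x_k-\alpha\nabla_x\varphi(x_k,u)+\beta(x_k-x_{k-1}),\qquad y_k=(x_k,x_{k-1}).$$

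Suppose the Hessian at the minimizer has simple eigenvalues $0<h_1(t)<\dots<h_\nu(t)$, with $\nu\ge2$. Polyak's parameters [14] are

$$
\alpha(t)=\frac4{(\sqrt{h_\nu}+\sqrt{h_1})^2},\qquad \beta(t)=\rho(t)^2,\qquad \rho(t)=\frac{\sqrt{h_\nu}-\sqrt{h_1}}{\sqrt{h_\nu}+\sqrt{h_1}} .
$$

Assume $\rho'(0)\ne0$. Since $\det G_y=\beta^\nu\neq0$, the starting region is the whole basin.

In a smooth eigenbasis of the Hessian, $A(t)$ splits into $2\times2$ companion matrices with characteristic polynomials $\zeta^2-(1+\beta-\alpha h_i)\zeta+\beta$. At $t=0$ the first and last of these are Jordan blocks at $\rho$ and $-\rho$. All other eigenvalues are simple and have modulus $\rho$. So $m=r=2$.

Suppose first that $\alpha$ and $\beta$ are *frozen* at their values for $t=0$. The two extreme characteristic equations are

$$(\zeta-\rho)^2=-\alpha\,(h_1(t)-h_1(0))\,\zeta,\qquad(\zeta+\rho)^2=-\alpha\,(h_\nu(t)-h_\nu(0))\,\zeta .$$

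At least one of $h_1'(0)$ and $h_\nu'(0)$ is nonzero, so $\sigma=2$. By (5), $e_d=2d+1$.

Suppose instead that $\alpha(t)$ and $\beta(t)$ are *differentiated* as well. The first block is then $\rho(t)I+D(t)$, with $D(t)^2=0$ and $D(0)\neq0$. On this block, for $j\ge1$,

$$M_j=(\rho(t)-\rho)^jI+j(\rho(t)-\rho)^{j-1}D(t),$$

so $v_j=j-1$. The last block behaves in the same way, and the simple eigenvalues have $v_j\ge j$. Hence $e_d=d+1$.

For almost every $y_0\in\mathcal B$, the ratio $\|\Delta y_k^{(d)}\|/\|\Delta y_k\|$ is therefore of order $k^{2d}$ with frozen parameters and of order $k^d$ with differentiated ones. The iterates $y_k$ are the same in both cases.

**A positive definite $B$ need not cause a lag.** Let $G=\rho Oy$, where $O$ is the plane rotation by an angle $\phi\notin\pi\mathbb Z$, and let $f=\|y\|^2/2$. Then $B=I$ and

$$\bar y_k=\rho^kO^{-k}\bar y_0+\rho^{k-1}\frac{\sin k\phi}{\sin\phi}\,y_0 .$$

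For $y_0\neq0$ the ratio $\|\Delta\bar y_k\|/\|\Delta y_k\|$ is bounded. The eigenvectors $x=(1,\pm\mathrm i)^T$ satisfy $x^TBx=0$, although $x^HBx=2$. The hypothesis of Lemma A.1 in [6] is equivalent to $x^TBx\neq0$. This example shows that it cannot be replaced by $x^HBx\ne0$, as is done in the remarks following that lemma.

**The null set cannot be omitted.** Let $G(y,u)=(y_1/2+uy_2,\;y_2/4)$ with $u=0$ and $\dot u=1$. Start from the point $(0,1)$ with zero derivative. Then $\|\Delta y_k\|=4^{-k}$ and $\|\Delta y_k^{(1)}\|=4(2^{-k}-4^{-k})$, so the lag is exponential.

## 6. Summary, Conclusion and Outlook

For almost every start in the starting region, the combined derivative error of a nonlinear iteration has the order prescribed by the Jordan structure of the Toeplitz matrix (3). For smooth data the lag exponent is eventually a linear function of $d$ plus a periodic term. Its slope measures the sensitivity of the dominant eigenvalues to the design. The law $k^d$ is the nondegenerate semisimple case of this description.

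Theorem 3.1 also gives the lag as a number of steps. For such a start, reducing $\varepsilon_{k,d}$ below a tolerance $\tau$ takes

$$(e_d-m+1)\frac{\log\log(1/\tau)}{\log(1/\rho)}+O(1)$$

more steps than doing the same for $\|\Delta y_k\|$, as $\tau\to0$.

Our estimates are asymptotic in $k$ for a fixed iteration and a fixed order. We have not treated the transition near a defective eigenvalue, estimates that are uniform under mesh refinement, or the superlinear case $\rho=0$.

## A. Powers of Block Toeplitz Matrices

Let $K(t)$ be a real $C^d$ matrix function whose value $K_0$ at $t=0$ has spectral radius $\rho>0$. Let $\Lambda$ be the set of dominant eigenvalues of $K_0$. For $\lambda\in\Lambda$ and $j\ge0$, integration over a small circle about $\lambda$ defines

$$
M_j(t)=M_{\lambda,j}(t)\equiv\frac1{2\pi\mathrm i}\oint(\zeta-\lambda)^j(\zeta I-K(t))^{-1}d\zeta=(K(t)-\lambda I)^jM_0(t).
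$$

Here $M_0(t)$ is the total projector for the eigenvalues near $\lambda$ [8, Chapter II]. These functions are as smooth as $K$. Let $v_j$ be the order of vanishing of $M_j$ at $t=0$. If $K$ is only $C^d$, we record orders above $d$ simply as $v_j>d$. The sequence $v_j$ is nondecreasing and $v_0=0$.

The resolvent of $T_d$ is multiplication by $(\zeta I-K(t))^{-1}$ modulo $t^{d+1}$. Hence $(T_d-\lambda I)^j$, composed with the spectral projector of $T_d$ at $\lambda$, is multiplication by $M_j(t)$. The largest Jordan block of $T_d$ at $\lambda$ therefore has size $e_{d,\lambda}+1$, where

$$e_{d,\lambda}\equiv\max\{j: v_j\le d\}. \tag{8}$$

**Lemma A.1** *Let $e=\max_{\lambda\in\Lambda}e_{d,\lambda}$. Every $\mathbf w$ in the dominant invariant subspace of $T_d$ satisfies $\|T_d^k\mathbf w\|=O(k^e\rho^k)$. There are $\lambda\in\Lambda$ and a matrix $L\neq0$ with $LK_0=\lambda L$ such that $\|T_d^k\mathbf w\|\asymp k^e\rho^k$ for all such $\mathbf w$ with $Lw_0\ne0$.*

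**Proof.** The binomial theorem gives

$$
T_d^k\mathbf w=\sum_{\lambda\in\Lambda}\sum_{j\le e}\binom kj\lambda^{k-j}M_{\lambda,j}(t)\,\mathbf w(t)\pmod{t^{d+1}}, \tag{9}
$$

which implies the upper bound.

Choose $\lambda$ with $e_{d,\lambda}=e$, and write $M_e(t)=t^vL+o(t^v)$ with $L\ne0$ and $v\le d$. The product $M_e(t)(K(t)-\lambda I)=M_{e+1}(t)$ has order greater than $d$. Its coefficient of $t^v$ thus gives $L(K_0-\lambda I)=0$.

If $Lw_0\neq0$, then $M_e\mathbf w=t^vLw_0+\cdots$ is nonzero modulo $t^{d+1}$. Apply the spectral projector of $T_d$ at $\lambda$ to (9). Only the terms for this $\lambda$ remain, and the one with $j=e$ dominates the others. This gives the lower bound. □

The next proof combines a Newton polygon argument with the Skolem–Mahler–Lech theorem [10]. That theorem states that the zero set of a complex sequence satisfying a linear recurrence with constant coefficients is the union of a finite set and finitely many arithmetic progressions. A related periodicity statement, for the Smith forms of powers of integer matrices, is due to Noferini [13].

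**Lemma A.2** *Let $K\in C^\infty$, and let $\lambda\in\Lambda$ have algebraic multiplicity $s$. Let $\delta_\lambda(t)$ be the largest distance from $\lambda$ of the $s$ eigenvalues of $K(t)$ near $\lambda$. Either $\delta_\lambda(t)\asymp|t|^{1/\sigma_\lambda}$ with a rational $\sigma_\lambda>0$, or $\delta_\lambda$ vanishes faster than every power of $t$, in which case we put $\sigma_\lambda=0$. In both cases*

$$\lceil\sigma_\lambda(d+1)\rceil-1\le e_{d,\lambda}\le\lfloor\sigma_\lambda d\rfloor+s-1,$$

*and $e_{d,\lambda}-\sigma_\lambda d$ is eventually periodic.*

**Proof.** Let $\xi^s+c_1(t)\xi^{s-1}+\dots+c_s(t)$ be the characteristic polynomial of $K(t)-\lambda I$ on the range of $M_0(t)$. Up to a power of $\xi$, it is the characteristic polynomial of $M_1(t)$. So the $c_i$ are smooth, and $c_i(0)=0$. The elementary bounds

$$|c_i|\le\binom si\delta_\lambda^i,\qquad\delta_\lambda\le2\max_i|c_i|^{1/i}$$

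prove the first assertion, with $\sigma_\lambda=\max_i\,(i/\operatorname{ord}c_i)$ and the convention $i/\infty=0$. By the Cayley–Hamilton theorem,

$$M_j=-\sum_{i=1}^sc_iM_{j-i}\qquad(j\ge s). \tag{10}$$

If $\sigma_\lambda=0$, then $v_s=\infty$ by (10). So $e_{d,\lambda}\le s-1$. Being nondecreasing in $d$, this sequence is eventually constant.

Now let $\sigma_\lambda=p/q$ with positive integers $p,q$. We claim that

$$\frac qp(j-s+1)\le v_j\le\frac qp\,j\qquad(j\ge0). \tag{11}$$

The left inequality is trivial for $j<s$. For $j\ge s$ it follows by induction from (10) and $\operatorname{ord}c_i\ge iq/p$. The right inequality holds because $\|M_j(t)\|$ is at least the spectral radius of $M_j(t)$, which is $\delta_\lambda(t)^j$.

By (11), $v_j\le d$ implies $j\le\sigma_\lambda d+s-1$. Conversely, $j<\sigma_\lambda(d+1)$ implies $v_j<d+1$. With (8) this proves the two bounds.

For the periodicity, pass to formal Taylor series and put

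$$X_j(\tau)\equiv\tau^{-q(j-s+1)}M_j(\tau^p),\qquad b_i(\tau)\equiv\tau^{-qi}c_i(\tau^p).$$

Neither series contains negative powers. By (11), the order of $X_j$ is

$$\omega_j=pv_j-q(j-s+1)\in[0,\,q(s-1)].$$

Equation (10) becomes $X_j=-\sum_ib_iX_{j-i}$. Modulo $\tau^{q(s-1)+1}$, the tuple $(X_j,\dots,X_{j+s-1})$ is therefore propagated by a fixed linear map on a finite-dimensional complex space. Each scalar coefficient of the truncated $X_j$ thus satisfies a linear recurrence with constant coefficients. By the Skolem–Mahler–Lech theorem, its zero set is eventually periodic.

These finitely many zero sets determine $\omega_j$. So $\omega_j$ has an eventual period $h$, which we take to be a multiple of $p$. For large $j$ this means $v_{j+h}=v_j+h'$, with the integer $h'=qh/p$. Since $v_j$ is nondecreasing and $e_{d,\lambda}\to\infty$, formula (8) gives

$$e_{d+h',\lambda}=e_{d,\lambda}+h=e_{d,\lambda}+\sigma_\lambda h'$$

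for all large $d$. □

The last lemma concerns the matrices $A(t)$ and $B(t)$ of Section 1 and uses the notation of Section 4.

**Lemma A.3** *Put $R(\zeta,t)=(\zeta I-A(t))^{-1}$ and $Q=R^TB(t)R$, so that*

$$(\zeta I-J(t))^{-1}=\begin{bmatrix}R&0\\Q&R^T\end{bmatrix}.$$

*For $i\le d$, the Taylor coefficients of $R$ and $Q$ with respect to $t$ satisfy, near $\lambda\in\Lambda$,*

$$
R_i(\zeta)=\frac{F_{\lambda,i}+O(\zeta-\lambda)}{(\zeta-\lambda)^{m(i+1)}},\qquad
Q_i(\zeta)=\frac{\bar F_{\lambda,i}+O(\zeta-\lambda)}{(\zeta-\lambda)^{m(i+2)}} .
$$

**Proof.** The block formula follows by multiplication. The Laurent expansion of the resolvent of $A$ gives the assertion for $R_0$, since $F_{\lambda,0}=E_\lambda$.

Let $A_l$ and $B_l$ be the Taylor coefficients of $A(t)$ and $B(t)$. For $i\ge1$,

$$R_i=R_0\sum_{l=1}^iA_lR_{i-l}.$$

By induction, the term with index $l$ has a pole of order at most $m(i-l+2)$. Only $l=1$ can reach the order $m(i+1)$, and its coefficient there is $E_\lambda PF_{\lambda,i-1}=F_{\lambda,i}$.

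Finally,

$$Q_i=\sum_{j+l+j'=i}R_j^TB_lR_{j'}.$$

A term of this sum has a pole of order at most $m(i-l+2)$. Only the terms with $l=0$ can reach the order $m(i+2)$, and their coefficients add up to $\bar F_{\lambda,i}$. □

## B. Bibliography

[1] P. Ablin, G. Peyré, and T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020. arXiv:2002.03722.

[2] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1:13–21, 1992.

[3] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. ICML, 2020. arXiv:2006.16218.

[4] A. Griewank, C. H. Bischof, G. F. Corliss, A. Carle, and K. Williamson. Derivative convergence for iterative equation solvers. *Optimization Methods and Software*, 2:321–355, 1993.

[5] A. Griewank and C. Faure. Reduced functions, gradients and Hessians from fixed point iterations for state equations. *Numerical Algorithms*, 30:113–139, 2002.

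[6] A. Griewank and D. Kressner. Time-lag in derivative convergence for fixed point iterations. *Revue ARIMA*, 3:87–102, 2005.

[7] A. Griewank and A. Ponomarenko. Time-lag in derivative convergence for fixed point iterations. Matheon preprint, 2004.

[8] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[9] M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425:132959, 2021. arXiv:1911.11996.

[10] C. Lech. A note on recurring series. *Arkiv för Matematik*, 2:417–421, 1953.

[11] S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[12] J. Moro, J. V. Burke, and M. L. Overton. On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure. *SIAM J. Matrix Anal. Appl.*, 18:793–817, 1997.

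[13] V. Noferini. Eventual periodicity of the Smith forms of integer matrix powers. Preprint, 2025.

[14] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[15] D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS, 2022. arXiv:2209.13271.
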